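# A Martingale-Lifting Approximation Scheme for Risk-Averse Distributionally Robust Multi-Item Newsvendor Problems with Covariance of Bounded Rank-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the worst-case conditional value-at-risk of a multi-item newsvendor's profit, given the mean and covariance of demand, is NP-hard. We ask which dependence structures allow the full-covariance problem to be solved to any desired accuracy in polynomial time. Accuracy is measured by the cost of uncertainty, the profit lost relative to deterministic demand, and critical ratios are assumed to be bounded away from zero and one. First, we give a polynomial-time approximation scheme, uniform in the tail level, for all covariance matrices of bounded rank-width. These include state-space models of bounded dimension, category hierarchies of any depth, and graphical models of bounded treewidth. No bound on the condition number is needed. The key result is that, in a suitable multiscale basis, the adversary loses almost nothing by replacing uncorrelated shocks with martingale differences. For fixed width and accuracy, this yields a semidefinite program of almost linear size. Second, we show that approximating the optimal cost within some constant factor is NP-hard even when the inverse covariance has a planar sparsity pattern. Hence, unless P = NP, a minor-closed class of patterns for the inverse covariance admits an approximation scheme for the optimal cost exactly when it has bounded treewidth. For the covariance itself, every proper minor-closed class admits one.

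*Key words:* distributionally robust optimization; multi-item newsvendor; conditional value-at-risk; approximation scheme; rank-width

## 1. Introduction

A firm that stocks thousands of items rarely estimates their covariances one by one. It fits a structured model. Products inherit shocks from their categories, demands on successive days follow an autoregression, or each location is linked directly to a few others. Such models produce dense covariance matrices with long-range dependence and many significant principal components.

A firm that trusts the fitted moments, but not a particular distribution, can maximize the worst-case conditional value-at-risk (CVaR) of profit over all distributions with those moments. This distributionally robust optimization (DRO) problem is NP-hard (Hanasusanto et al. 2015). Liu et al. (2026) give an exact semidefinite program (SDP) with exponentially many linear constraints. They also propose correlation splitting, which keeps only the covariances inside small clusters, and they ask which structural features beyond variance heterogeneity govern approximation quality. We study this question for all polynomial-time methods.

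It is tempting to run a dynamic program along the tree that underlies the fitted model. The obstacle is that second moments imply no conditional independence. Shocks that are independent in the fitted model are merely uncorrelated for the adversary, who may make all of them functions of a few random bits.

Our first contribution is to show that this freedom is worth almost nothing when the covariance has bounded *rank-width*. This means that the items can be placed at the leaves of a tree so that the cross-covariance over every edge has bounded rank. We construct a multiscale basis in which any feasible distribution can be replaced by a martingale, with almost no change in any separable Lipschitz loss (Theorem 2).

Our second contribution is algorithmic. For fixed width and accuracy, the martingales are described approximately by an SDP of size $n^{1+o(1)}$, where $n$ is the number of items (Theorem 3). When critical ratios are bounded away from zero and one, we obtain an order whose cost of uncertainty is certified to be within a factor $1+\varepsilon$ of optimal (Theorem 1). The degree of the polynomial running time is an absolute constant. The leading factor grows very quickly with the width and $1/\varepsilon$, so this is a complexity result and we make no claim of practical speed.

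Our third contribution is a converse. There is a constant factor within which the optimal cost is NP-hard to approximate, even when the graph of the inverse covariance is planar (Theorem 4). Assuming P ≠ NP, the results decide whether an approximation scheme exists for every minor-closed class of sparsity patterns, of either the covariance or its inverse (Theorem 5).

**Structure of the paper.** Section 2 discusses earlier work. Section 3 sets up the model and states the approximation scheme. Section 4 develops the lifting, Section 5 gives the classification, and Section 6 concludes. The proofs are in Appendix EC.1.

## 2. Literature Review

Three streams of work are relevant: robust newsvendor models, DRO with structured dependence information, and width-based algorithms.

Scarf (1958) and Gallego and Moon (1993) treat the newsvendor with known means and variances. Li et al. (2025) show that the risk-averse multi-item problem separates when only these moments are known. For a full covariance matrix, Hanasusanto et al. (2015), Natarajan and Teo (2017), and Liu et al. (2026) give exact formulations of exponential size, along with tractable approximations. Cheramin et al. (2022) and Jiang et al. (2026) reduce the dimension of the uncertainty. The error bounds in this line of work depend on the instance and do not provide arbitrary accuracy in polynomial time. Li et al. (2026) solve a related model with a single common shock. We know of no earlier approximation scheme for general autoregressive, hierarchical, or graphical covariances.

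Structured information makes other DRO problems tractable. Examples are diagonal covariance blocks (Padmanabhan et al. 2021) and marginal distributions arranged on a tree (Doan et al. 2015, Dhara et al. 2021). There the remaining dependence is unspecified, so local solutions can be glued together. Here every covariance is prescribed. Xin and Goldberg (2022) impose a martingale condition on demand as an assumption, whereas we derive an approximate one from second moments.

Rank-width is due to Oum and Seymour (2006); see Oum (2017) for versions over general fields. Chandrasekaran et al. (2008) study the necessity of bounded treewidth for inference in graphical models. Our basis is related to multiwavelets (Alpert 1993) and multiresolution Markov models (Willsky 2002).

The proofs borrow several known devices:

- tree splitting with two boundary edges (Bodlaender and Hagerup 1998) and shifting (Baker 1994);
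- Markov processes with prescribed marginals (Derman and Strauch 1966, Gyöngy 1986);
- the dyadic decomposition behind the Rademacher–Menshov inequality;
- locally simulatable proofs (Dwork et al. 1992), which Broadbent and Grilo (2022) used to prove hardness of a marginal consistency problem;
- planar crossovers (McColl 1981).

The exact consistency problem for second moments of binary variables was shown to be NP-complete by Pitowsky (1991).

## 3. Model Formulation and Main Result

**Notation.** Let $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\mathrm{Id}$ is an identity matrix. For subspaces $N'\subseteq N$, the orthogonal complement of $N'$ in $N$ is $N\ominus N'$. The graph $G(A)$ of a symmetric matrix joins $i\ne j$ when $A_{ij}\neq0$. Input data are rational. We take $n\ge2$, since the single-item problem has a closed form (Liu et al. 2026, Lemma EC.3).

### 3.1. Risk-Averse DRO Newsvendor Model

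Item $i$ has price $p_i$, unit cost $c_i\in(0,p_i)$, and critical ratio $\beta_i=1-c_i/p_i$. An order $y\in\mathbb R^n$ earns $\pi(y,\tilde d)=\sum_i(p_i\min\{y_i,\tilde d_i\}-c_iy_i)$. Let $\mathscr F$ contain all distributions on $\mathbb R^n$ with mean $\mu$ and covariance $\Sigma\succ0$. For $\eta\in(0,1]$, let $\mathrm{CVaR}_\eta$ be the average of the lowest $\eta$-fraction of outcomes. The problem of Liu et al. (2026) is

$$\Pi=\max_{y\in\mathbb R^n}\ \inf_{F\in\mathscr F}\mathrm{CVaR}_{\eta,F}\big(\pi(y,\tilde d)\big).\tag{P}$$

Translating $\mu$ changes $\Pi$ by an arbitrary constant without changing the problem. We therefore measure accuracy by the *cost of uncertainty*

$$K(y)=(p-c)^\top\mu-\inf_{F\in\mathscr F}\mathrm{CVaR}_{\eta,F}\big(\pi(y,\tilde d)\big),\qquad K^*=\min_yK(y)=(p-c)^\top\mu-\Pi .$$

An *approximation scheme* runs in polynomial time for each fixed $\varepsilon>0$. It returns an order $\hat y$ and a number $\bar K$ with

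$$K(\hat y)\le\bar K\le(1+\varepsilon)K^*.$$

We first express the problem through the distribution of demand in the tail. Let $x_1,\dots,x_n$ be vectors in a Euclidean space with $x_i^\top x_j=\Sigma_{ij}$. Call a random vector $Z$ in this space *admissible* if

$$\begin{pmatrix}\mathrm{Id}-\mathbb E[ZZ^\top]&\mathbb EZ\\ \mathbb EZ^\top&(1-\eta)/\eta\end{pmatrix}\succeq0.\tag{1}$$

This implies $\mathbb E[ZZ^\top]\preceq\mathrm{Id}$, and it is preserved by orthogonal projections. A *loss* is a tuple $f=(f_i)_{i\in[n]}$ of 1-Lipschitz functions on $\mathbb R$. Define

$$V(f,Z)=\sum_ip_i\,\mathbb E f_i(x_i^\top Z),\qquad \Phi(f)=\sup_{Z\text{ admissible}}V(f,Z).$$

**Proposition 1.** *For $s\in\mathbb R^n$, let $f^s_i(t)=(s_i-t)^+-\beta_is_i$. Then $\sqrt\eta\,K(\mu+s/\sqrt\eta)=\Phi(f^s)$.*

By changing the unit of each item and the unit of money, we may assume

$$x_i\in\mathbb R^n,\qquad \tfrac12<|x_i|\le1,\qquad \sum_ip_i=1.\tag{2}$$

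**Lemma 1.** *Suppose (2) holds and all $\beta_i\in[\beta_0,1-\beta_0]$, where $\beta_0>0$. Then $\Phi(f^s)\ge\beta_0/3$ for all $s$, and the minimum over $s$ is attained in $[-1/\beta_0,1/\beta_0]^n$.*

### 3.2. Covariance Matrices of Bounded Rank-Width

For $I\subseteq[n]$, let $\mathrm{rk}(I)$ be the rank of the submatrix $\Sigma[I,I^c]$. Consider a tree whose leaves are the items and whose other vertices have degree three. Each edge separates the items into sets $I$ and $I^c$. The *width* of the tree is the largest $\mathrm{rk}(I)$ over its edges. The *rank-width* of $\Sigma$ is the least width of such a tree. The following facts are elementary.

**Proposition 2.**

*(a) $\Sigma$ and $\Sigma^{-1}$ have the same rank-width.*

*(b) If $G(\Sigma)$ or $G(\Sigma^{-1})$ has treewidth $t$, then $\Sigma$ has rank-width at most $t+1$.*

*(c) Rescaling items, deleting items, or adding a diagonal matrix does not increase rank-width. Adding a symmetric matrix of rank $r$ increases it by at most $r$.*

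Thus graphical models of bounded treewidth have bounded rank-width, even with latent variables, observation noise, and a bounded number of global factors. A time-varying linear state-space model with a $k$-dimensional state, $k\ge1$, has rank-width at most $k$, because covariances between past and future pass through the state. A hierarchy $\tilde d_i=\mu_i+a_i\sum_{v\ni i}\omega_v$, with an uncorrelated shock $\omega_v$ for each of a family of nested categories, has rank-width at most one at any depth.

### 3.3. Approximation Scheme

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $\beta_0\in(0,1/2]$. Suppose $\Sigma$ has rank-width at most $k$ and all critical ratios lie in $[\beta_0,1-\beta_0]$. For any $\eta\in(0,1]$, a deterministic algorithm computes $\hat y$ and $\bar K$ with*

$$K(\hat y)\le\bar K\le(1+\varepsilon)K^*$$

*in time $\Gamma(k,\varepsilon,\beta_0)\,L^{O(1)}$. Here $L$ is the input length and $\Gamma$ depends only on its three arguments. No tree needs to be supplied.*

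Correlation splitting has no such guarantee, even at rank-width one.

**Example 1.** Let $\eta<1$, all $\beta_i=1/2$, $p_1=1/2$, and $p_i=1/(2n-2)$ for $i\ge2$. Take scalars $x_1=-1$ and $x_i=1$ for $i\ge2$. An arbitrarily small diagonal perturbation makes $\Sigma$ positive definite. Here $f_i^s(t)=(|s_i-t|-t)/2$, so $s=0$ gives $\sqrt\eta K^*\le1/2$.

After splitting, the adversary may use a different admissible $Z$ in each cluster, with a common tail event. Let it use $Z=\pm1$ in the cluster of item 1 and $Z=(\eta-1\pm1)/\sqrt{2-\eta}$ elsewhere, with fair signs. For every $s$, the expected losses per unit price are at least $1/2$ and $\sqrt{2-\eta}/2$, respectively. Hence every partition into clusters of size $o(n)$ overstates $K^*$ by a factor of at least $(1+\sqrt{2-\eta})/2-o(1)$.

## 4. Martingale Lifting and Performance Guarantees

Throughout this section, (2) holds and $\Sigma$ has rank-width at most $k$. Let $\delta\le1/2$ be the reciprocal of an integer. Put $m=6k+2$, and let $T=2^h$ be the least power of two with $T\ge2\log_2(n/\delta^2)$. Define

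$$\rho=\frac{\delta}{\sqrt{5mh}},\qquad J=\Big\lceil\log_2\frac{T\sqrt h}{\delta}\Big\rceil,\qquad \kappa=\Big(\frac{2h^2m^2(J+1)}{\rho}\Big)^m,$$

$$g=\big\lceil2\log_2(7\kappa/\delta^2)\big\rceil,\qquad q=\delta^{-2},\qquad D=m\,5^{qg+1}.$$

For fixed $k$ and $\delta$, both $\kappa$ and $D$ are bounded by powers of $\log\log n$.

### 4.1. Multiscale Decomposition

We replace a single partition by nested ones. A *cluster tree* has a root $o$ and generations $0,\dots,T-1$. Each cluster $B$ carries a nonempty item set $I_B$, with $I_o=[n]$. Outside the last generation, the item sets of the children of $B$ partition $I_B$. Write $A\prec B$ if $A$ is a strict ancestor of $B$. Let $P_B$ be the orthogonal projection onto $H_B=\mathrm{span}\{x_i:i\in I_B\}$.

**Proposition 3.** *There are a cluster tree, shock spaces $E_B\subseteq H_B$, and state spaces $M_B\subseteq H_B$ with the following properties.*

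*(a) The spaces $E_B$ are mutually orthogonal, $\dim E_B\le D$, and $x_i\perp E_B$ for $i\notin I_B$. Moreover, $\sum_ip_i\,\mathrm{dist}(x_i,\bigoplus_BE_B)^2\le3\delta^2$.*

*(b) $M_o=\{0\}$, $\dim M_B\le m$, and $P_C(M_B+E_B)\subseteq M_C$ whenever $B\prec C$.*

*(c) There are $\theta_B\ge0$ with $\sum_{B\ne o}\theta_B\le\delta^2/\kappa$ such that, for all $z_B\in E_B$,*

$$\sum_ip_i\Big(x_i^\top\sum_{B\ne o}z_B\Big)^2\le\sum_{B\ne o}\theta_B|z_B|^2 .$$

By (b), all earlier shocks affect a cluster through an $m$-dimensional state. By (c), every non-root shock can be perturbed simultaneously by a vector of squared length $\kappa$, at a total cost of $\delta$. This cost does not grow with the depth of the tree.

### 4.2. From Uncorrelated Shocks to Martingale Differences

A *martingale system* is a family of random vectors $W_B\in E_B$ such that $W_o$ is admissible and

$$\mathbb E[W_B\mid W_A,\ A\prec B]=0,\qquad \mathbb E[W_BW_B^\top]\preceq\mathrm{Id}\qquad(B\ne o).$$

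**Theorem 2.** *For every admissible $Z$, there is a martingale system $(W_B)$ such that $|V(f,Z)-V(f,\sum_BW_B)|\le6\delta$ for every loss $f$.*

The proof redraws each shock conditionally on its state and then subtracts its conditional mean. Done directly, this fails, because the digits of a real-valued state may determine the entire next shock. We therefore blur the states with a small amount of noise, scaled to the realized increments over dyadic ranges of generations. A blurred state predicts at most $\kappa$ units of the variance of the next shock, apart from a negligible tail. Proposition 3(c) makes this predictable part cheap to remove.

### 4.3. Semidefinite Formulation

Identify each $E_B$ and $M_B$ with a coordinate space through an orthonormal basis. Put $\gamma=\delta/(5T)$ and $R=D/\gamma$. Let $\mathcal Z_B$ contain the points of $E_B$ whose coordinates are multiples of $\gamma$ in $[-2R-2,2R+2]$.

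Define finite state sets from the root down, starting with $\mathcal X_o=\{0\}$. For a child $C$ of $B$ and $(\xi,z)\in\mathcal X_B\times\mathcal Z_B$, choose a point $\tau_C(\xi,z)\in M_C$ whose coordinates are multiples of $\gamma/m$ and which satisfies

$$|\tau_C(\xi,z)-P_C(\xi+z)|\le\gamma.\tag{3}$$

Let $\mathcal X_C$ be the image of $\tau_C$, and let $B(i)$ be the last-generation cluster containing $i$. The variable $w_B(\xi,z)$ is the probability that $B$ has state $\xi$ and shock $z$:

$$
\begin{aligned}
\widehat\Phi(f)=\max_{w\ge0}\quad&\sum_ip_i\sum_{\xi,z}w_{B(i)}(\xi,z)\,f_i\big(x_i^\top(\xi+z)\big)\\
\text{s.t.}\quad&w_o(0,\cdot)\text{ is a probability distribution satisfying (1)},\\
&\sum_zw_C(\xi',z)=\sum_{(\xi,z):\,\tau_C(\xi,z)=\xi'}w_B(\xi,z)&&C\text{ a child of }B,\ \xi'\in\mathcal X_C,\\
&\sum_zw_B(\xi,z)\,z=0&&B\ne o,\ \xi\in\mathcal X_B,\\
&\sum_{\xi,z}w_B(\xi,z)\,zz^\top\preceq\mathrm{Id}&&B\ne o.
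\end{aligned}\tag{L}
$$

**Theorem 3.** *For every loss $f$, we have $-\delta\le\Phi(f)-\widehat\Phi(f)\le7\delta$. Problem (L) has at most*

$$n\exp\big\{(mh/\delta)^{O(m/\delta^2)}\big\}$$

*variables and constraints, which is $n^{1+o(1)}$ for fixed $k$ and $\delta$. Its matrix inequalities have order at most $D+1$.*

The tail level appears only in the root constraint. The feasible region does not depend on $f$, and $f$ need not be convex. The same formulation therefore evaluates any order, as well as other separable Lipschitz costs.

**Algorithm 1. Martingale lifting**

1. Normalize as in (2), and set $1/\delta=\lceil40/(\beta_0\varepsilon)\rceil$.
2. Construct the decomposition of Proposition 3 and Problem (L).
3. Find a $\delta$-optimal minimizer $\hat s$ of $\widehat\Phi(f^s)$ over $[-1/\beta_0,1/\beta_0]^n$, and a number $\hat v$ within $\delta$ of $\widehat\Phi(f^{\hat s})$.
4. Return $\hat y=\mu+\hat s/\sqrt\eta$ and $\bar K=(\hat v+8\delta)/\sqrt\eta$, converted to the original units.

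## 5. Limits of Approximability

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for every fixed rational $\eta\in(0,1]$, approximating $K^*$ within a factor $1+\varepsilon_0$ is NP-hard. This holds even if all critical ratios equal $1/2$ and $G(\Sigma^{-1})$ is planar.*

The theorem applies to every method that certifies its performance. It makes no claim about finding a good order without estimating its cost.

A graph class is *minor-closed* if it is closed under deleting vertices, deleting edges, and contracting edges.

**Theorem 5.** *Assume P ≠ NP. Fix a minor-closed class $\mathcal G$, a rational $\eta\in(0,1]$, and $\beta_0\in(0,1/2]$. Restrict critical ratios to $[\beta_0,1-\beta_0]$.*

*(a) The instances with $G(\Sigma^{-1})\in\mathcal G$ admit an approximation scheme if and only if $\mathcal G$ has bounded treewidth.*

*(b) The instances with $G(\Sigma)\in\mathcal G$ admit an approximation scheme if and only if $\mathcal G$ is not the class of all graphs.*

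The two cases differ in how they treat inexpensive items. Discarding such items cuts a sparse covariance graph into simpler parts. In a graphical model, discarded items become latent variables and continue to transmit dependence.

## 6. Conclusions

When critical ratios are bounded away from zero and one, bounded rank-width allows the mean–covariance CVaR newsvendor problem to be solved to any fixed relative accuracy in polynomial time. The reason is that the adversary can be restricted, at little loss, to martingales with a low-dimensional state. Among minor-closed families of graphical models, the scheme covers every family that admits one, unless P = NP.

Two questions remain. The first is whether the grids in (L) can be replaced by column generation to give a practical method. The second is which further covariance classes become tractable under a bound on the condition number, since the planar instances of Theorem 4 are nearly singular.

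## EC.1. Technical Proofs

### EC.1.1. Proofs of Proposition 1 and Lemma 1

**Proposition 1.** Projections preserve (1), so we may assume that the $x_i$ span the space. Write $\tilde d_i=\mu_i+x_i^\top\omega$, where $\omega$ has mean zero and covariance $\mathrm{Id}$. For $y=\mu+s/\sqrt\eta$,

$$\sqrt\eta\,\big[(p-c)^\top\mu-\pi(y,\tilde d)\big]=\sum_ip_if_i^s(\sqrt\eta\,x_i^\top\omega).$$

Allowing auxiliary randomization, $\mathrm{CVaR}_\eta(\pi)$ is the minimum of $\mathbb E[\pi\mid\mathcal E]$ over events $\mathcal E$ of probability $\eta$. Let $Z$ have the law of $\sqrt\eta\,\omega$ given $\mathcal E$. The matrix in (1) then equals $\mathbb E[vv^\top\mathbb 1_{\mathcal E^c}]$ with $v=(\omega,-\eta^{-1/2})$. So $Z$ is admissible, which proves "$\le$".

Conversely, let $Z$ be admissible. Put $\omega=Z/\sqrt\eta$ on an independent event $\mathcal E$ of probability $\eta$. If $\eta<1$, put $\omega=-\sqrt\eta\,\mathbb EZ/(1-\eta)$ on $\mathcal E^c$. By (1), $\omega$ has mean zero and covariance $\mathrm{Id}-\Delta$ for some $\Delta\succeq0$. Add an independent vector that is $N(0,\Delta/t)$ with probability $t$ and zero otherwise. This restores the covariance and changes the conditional expected loss by $O(\sqrt t)$. Letting $t\downarrow0$ proves "$\ge$". ∎

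**Lemma 1.** We have $f_i^s(t)+\beta_it\ge\beta_0|t-s_i|$. A standard Gaussian $Z$ is admissible and gives

$$\mathbb Ef_i^s(x_i^\top Z)\ge\beta_0|x_i|\sqrt{2/\pi}\ge\beta_0/3.$$

For any admissible $Z$, Chebyshev's inequality gives $\mathbb P(|x_i^\top Z|\ge1/\beta_0)\le\beta_0$. The right derivative of $\mathbb Ef_i^s(x_i^\top Z)$ in $s_i$ is $\mathbb P(x_i^\top Z\le s_i)-\beta_i$. Hence clipping $s_i$ to $[-1/\beta_0,1/\beta_0]$ never increases the expected loss. The minimum on the box exists because $\Phi(f^s)$ is Lipschitz in $s$. ∎

### EC.1.2. Proof of Proposition 2

(a) With $\Theta=\Sigma^{-1}$, we have $\Sigma[I,I]\Theta[I,I^c]=-\Sigma[I,I^c]\Theta[I^c,I^c]$. The two diagonal blocks are invertible, so the off-diagonal blocks have equal rank.

(b) By duplicating bags, take a tree decomposition of maximum degree three in which each item is assigned its own leaf bag containing it. Fix an edge of this tree. Every graph edge between items assigned to opposite sides has an endpoint in the intersection of the two adjacent bags. The nonzero entries of the cross block are thus covered by at most $t+1$ rows and columns in total. Pruning unassigned leaves and suppressing vertices of degree two gives a tree of width at most $t+1$. Now apply (a).

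(c) These operations respectively rescale a cross block, pass to a submatrix of it, leave it unchanged, or add a matrix of rank at most $r$. ∎

### EC.1.3. Proof of Proposition 3

Fix a tree $\mathcal T$ of width at most $3k+1$. Put $S=\sum_ip_ix_ix_i^\top$, so that $\operatorname{tr}S\le1$. Write $S|_N$ for the compression of $S$ to a subspace $N$. For $|I|\ge2$, let

$$N_I=\{u\in\mathrm{span}(x_i:i\in I):\ x_j^\top u=0\ \text{ for all }j\notin I\}.$$

This space has dimension $|I|-\mathrm{rk}(I)$. For $|I|\le1$, put $N_I=\{0\}$.

The spaces $N_I$ increase with $I$. If $I$ and $I'$ are disjoint, then $u^\top u'=u^\top Su'=0$ for $u\in N_I$ and $u'\in N_{I'}$. Let $\lambda(I)$ be the Frobenius norm of $S|_{N_I}$. It follows that $\lambda^2$ is monotone and superadditive over disjoint sets.

**Step 1: A hierarchy balanced in $\lambda$.**

A *piece* is a connected subtree of $\mathcal T$ that contains an item and has at most two edges leaving it. For a piece $v$ with item set $I_v$, write $N_v$ and $\lambda_v$ for $N_{I_v}$ and $\lambda(I_v)$. The items outside $v$ lie beyond at most two edges, so $\mathrm{rk}(I_v)\le m$. Hence $\dim N_v\ge|I_v|-m$.

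Let $v$ have at least two items. It has a vertex whose removal leaves only components with $\lambda^2\le\lambda_v^2/2$. Otherwise, each vertex points along an edge toward a component violating this bound. The two ends of some edge then point at each other, contradicting superadditivity.

Remove such a vertex. At most one component has three leaving edges. In that component, also remove the median of the three inner endpoints of those edges. Every component now has at most two leaving edges.

The children of $v$ are the components that contain items, together with any removed items as single-vertex pieces. There are at most five children. They partition $I_v$, and each child $u$ has $\lambda_u\le\lambda_v/\sqrt2$. A piece with one item is declared its own only child.

Start with $\mathcal T$ at level zero and iterate. Define

$$F_v=N_v\ominus\bigoplus_{u\text{ child of }v}N_u.$$

Then $\dim F_v\le5m$. For each $t$, the space $\mathbb R^n$ is the orthogonal sum of the $F_v$ at levels less than $t$ and the $N_v$ at level $t$.

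**Step 2: A packing bound.**

We claim that, summing over all levels,

$$\sum_v\lambda_v\le7.\tag{EC.1}$$

Only finitely many terms are nonzero, since pieces shrink until they have one item. Let $s_j$ and $s_j'$ be the eigenvalues of $S|_{N_v}$ and $S|_{\bigoplus_uN_u}$, where $u$ ranges over the children of $v$. List them in decreasing order and pad with zeros. Interlacing gives $0\le s_j'\le s_j\le\lambda_v$. The second compression is block diagonal, so

$$\lambda_v^2-\sum_u\lambda_u^2=\sum_j(s_j^2-s_j'^2)\le2\lambda_v\operatorname{tr}S|_{F_v}.$$

Using $\lambda_u^2\le\lambda_u\lambda_v/\sqrt2$, we obtain

$$\lambda_v\le2\operatorname{tr}S|_{F_v}+2^{-1/2}\sum_u\lambda_u.$$

Summing over $v$ gives $(1-2^{-1/2})\sum_v\lambda_v\le2$, which proves (EC.1).

**Step 3: Clusters.**

Divide the levels into strips of $g$ consecutive levels, numbered from zero. Choose $r\in\{0,\dots,q-1\}$ so that the traces $\operatorname{tr}S|_{F_v}$ in strips congruent to $r$ modulo $q$ sum to at most $1/q=\delta^2$. Put $t_j=(r+(j-1)q)g$.

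For $1\le j\le T-1$, the clusters of generation $j$ are the pieces at level $t_j$. Add a root $o$ above generation one. Let $E_o$ be the sum of the $F_v$ at levels less than $t_1$, and let $M_o=\{0\}$. For a cluster $B$ of generation $j\ge1$, let $\bar E_B$ be the sum of the $F_v$ over descendants $v$ of $B$ at levels in $[t_j+g,t_{j+1})$. Define

$$M_B=H_B\ominus N_B,\qquad E_B=\{e\in\bar E_B:\ e^\top Su=0\ \text{ for all }u\in M_B\}.$$

The dimension bounds and the orthogonality statements in (a) and (b) follow from Step 1. If $B\prec C$, then $M_B+E_B$ is orthogonal to $N_C\subseteq H_C$. So $P_C$ maps it into $M_C$. This completes (b).

**Step 4: Property (c) and the discarded variance.**

The space $\bar E_B$ lies in the sum of the $N_u$ over the descendants $u$ that are $g$ levels below $B$. The compression of $S$ to that sum is block diagonal. Hence

$$\|S|_{\bar E_B}\|_{\rm op}\le\theta_B:=2^{-g/2}\lambda_B.$$

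By (EC.1), $\sum_{B\ne o}\theta_B\le7\cdot2^{-g/2}\le\delta^2/\kappa$.

Let $A\prec B$, $e\in E_B$, and $e'\in E_A$. Only items in $I_B$ have $x_i^\top e\neq0$, and for these items $x_i^\top e'=x_i^\top P_Be'$. Since $P_Be'\in M_B$, we get $e^\top Se'=e^\top SP_Be'=0$. For incomparable clusters, $e^\top Se'=0$ because the item sets are disjoint. This proves (c).

Finally, the sum in (a) is the trace of $S$ on the orthogonal complement of $\bigoplus_BE_B$. This complement has three parts:

- The omitted strips contribute at most $\delta^2$.
- The spaces $N_v$ at level $t_T\ge T$ contribute at most $n2^{-T/2}\le\delta^2$.
- The spaces $\bar E_B\ominus E_B$ have dimension at most $m$, and contribute at most $m\sum_B\theta_B\le\delta^2$.

This completes (a). ∎

### EC.1.4. Proof of Theorem 2

Let $Z_B$ be the projection of $Z$ onto $E_B$. By Proposition 3(a) and $\mathbb E[ZZ^\top]\preceq\mathrm{Id}$,

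$$\big|V(f,Z)-V\big(f,\textstyle\sum_BZ_B\big)\big|\le\sqrt3\,\delta.\tag{EC.2}$$

The formula $\|u\|_B^2=\sum_{i\in I_B}p_i(x_i^\top u)^2$ defines an inner-product norm on $M_B$. Fix a basis $(e_{Bl})_l$ of $M_B$ that is orthonormal for this norm. Let the variables $U_{Bl}$ be uniform on $[-1,1]$, independent of each other and of $Z$.

**Step 1: Blurring the states.**

Let $C$ have generation $b\ge1$. Its *class* is the exponent $j\in\{0,\dots,h-1\}$ of the largest power of two dividing $b$. Let $C^-$ be its ancestor of generation $b-2^j$. By induction on the generation, define

$$\zeta_C=P_C\Big(\sum_{C^-\preceq A\prec C}Z_A+\sum_{C^-\prec A\prec C}\nu_A\Big),\qquad \bar r_C^{\,2}=\mathbb E\|\zeta_C\|_C^2+\frac1T\sum_{i\in I_C}p_i,$$

$$r_C=\min\{2^a\bar r_C:\ a\in\{0,1,2,\dots\},\ 2^a\bar r_C\ge\|\zeta_C\|_C\},\qquad \nu_C=\rho\,r_C\sum_lU_{Cl}\,e_{Cl}.$$

By Proposition 3(b), $\zeta_C\in M_C$. The blurred states are $\xi_o=0$ and

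$$\xi_C=P_C(\xi_B+Z_B)+\nu_C\qquad(C\text{ a child of }B).\tag{EC.3}$$

Unrolling the recursion gives $\xi_C=P_C\xi_{C^-}+\zeta_C+\nu_C$.

For $B\ne o$, let $\mathcal A(B)=\{B,B^-,B^{--},\dots\}\setminus\{o\}$. This set has at most $h$ elements, and

$$\xi_B=\sum_{C\in\mathcal A(B)}P_B(\zeta_C+\nu_C).\tag{EC.4}$$

If $C^-\prec A\prec C$, then $A$ has smaller class than $C$, and $C^-\preceq A^-$. By induction, $\zeta_C$ and $r_C$ depend only on $Z$ and on the $U_{Al}$ with $C^-\prec A\prec C$. In particular, for $C\in\mathcal A(B)$, they are measurable with respect to

$$\mathcal H_B=\sigma\big(Z,\ U_{Al}:A\notin\mathcal A(B)\big).$$

**Step 2: The noise is small.**

We show by induction on $j$ that the clusters of class $j$ satisfy $\sum_C\mathbb E\|\nu_C\|_C^2\le5m\rho^2$.

Each $\nu_C$ has conditional mean zero given $Z$ and the noise of earlier generations. Hence, for each item, the noise terms in $x_i^\top\zeta_C$ are orthogonal to each other and to the terms involving $Z$.

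The generation intervals $[b-2^j,b)$ of class $j$ are disjoint. The terms involving $Z$ therefore contribute at most $\sum_ip_i|x_i|^2\le1$ to $\sum_C\mathbb E\|\zeta_C\|_C^2$. The noise terms have smaller class, and by induction they contribute at most $5mh\rho^2\le1$. Thus $\sum_C\bar r_C^{\,2}\le3$ over class $j$.

Since $r_C^2\le\bar r_C^{\,2}+4\|\zeta_C\|_C^2$, we have $\mathbb E\|\nu_C\|_C^2\le\frac53m\rho^2\bar r_C^{\,2}$. This completes the induction. Summing over the classes,

$$\sum_{C\ne o}\mathbb E\|\nu_C\|_C^2\le5mh\rho^2=\delta^2.\tag{EC.5}$$

**Step 3: A blurred state predicts little.**

Fix $B\ne o$. Let $\mathcal E_B\in\mathcal H_B$ be the event that $r_C\le2^J\bar r_C$ for all $C\in\mathcal A(B)$. Chebyshev's inequality gives $\mathbb P(\mathcal E_B^c)\le h4^{-J}$. Write $\mathbb E[Z_B\mid\xi_B]=a_B(\xi_B)+b_B(\xi_B)$, where

$$a_B(\xi_B)=\mathbb E[Z_B\mathbb 1_{\mathcal E_B}\mid\xi_B],\qquad b_B(\xi_B)=\mathbb E[Z_B\mathbb 1_{\mathcal E_B^c}\mid\xi_B].$$

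By the Cauchy–Schwarz inequality,

$$\mathbb E|x_i^\top b_B(\xi_B)|\le\sqrt h\,2^{-J}\le\delta/T.\tag{EC.6}$$

We claim that

$$\mathbb E|a_B(\xi_B)|^2\le\kappa.\tag{EC.7}$$

Because $\mathbb E[Z_BZ_B^\top]\preceq\mathrm{Id}$, every square-integrable scalar $Y$ satisfies

$$|\mathbb E[Z_BY]|^2\le\mathbb EY^2.\tag{EC.8}$$

If $M_B=\{0\}$, this proves the claim. Otherwise let $m'=\dim M_B\ge1$, and condition on $\mathcal H_B$. By (EC.4),

$$\xi_B=\sum_{C\in\mathcal A(B)}\sum_l(\alpha_{Cl}+\rho U_{Cl})\,v_{Cl},\qquad v_{Cl}=r_CP_Be_{Cl},\qquad|\alpha_{Cl}|\le1.$$

Here $\alpha_{Cl}$ and $v_{Cl}$ are fixed by the conditioning, while the $U_{Cl}$ remain independent and uniform.

There are at most $hm$ vectors $v_{Cl}$, and they span $M_B$ because $B\in\mathcal A(B)$. Choose among them a basis $\mathcal B$ of maximum volume. By Cramer's rule, every $v_{Cl}$ has coordinates in $[-1,1]$ in this basis. In these coordinates, $\xi_B$ lies in $[-2hm,2hm]^{m'}$. Its conditional density is at most $(2\rho)^{-m'}$, as one sees by also fixing the $U_{Cl}$ outside the basis.

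Let $\phi(\xi)$ be the conditional density of $\xi_B$ given $\mathcal H_B$, with respect to Lebesgue measure on $M_B$. We have shown that $\phi\le\psi_{\mathcal B}$ for a function $\psi_{\mathcal B}$ that depends only on $\mathcal B$ and has integral $(2hm/\rho)^{m'}$.

On $\mathcal E_B$, each $v_{Cl}$ belongs to a deterministic list of at most $hm(J+1)$ vectors. Let $\psi$ be the sum of $\psi_{\mathcal B}$ over all bases from this list. Then $\psi$ is deterministic, $\int\psi\le\kappa$, and $\phi\le\psi$ on $\mathcal E_B$. Bayes' formula and (EC.8) give

$$\mathbb E|a_B(\xi_B)|^2=\int\frac{|\mathbb E[Z_B\mathbb 1_{\mathcal E_B}\phi(\xi)]|^2}{\mathbb E\phi(\xi)}\,d\xi\le\int\frac{\mathbb E[\mathbb 1_{\mathcal E_B}\phi(\xi)^2]}{\mathbb E\phi(\xi)}\,d\xi\le\int\psi\le\kappa,$$

where the first two integrals are over $\{\xi:\mathbb E\phi(\xi)>0\}$. This proves (EC.7).

**Step 4: Resampling.**

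Construct a new process from the root down, starting with $\xi'_o=0$. At cluster $B$, draw $Z'_B$ together with the noises $\nu'_C$ of its children. Use fresh randomness and the conditional law of the corresponding original variables given $\xi_B=\xi_B'$. Define $\xi'_C$ by (EC.3).

By induction, $(\xi'_B,Z'_B,(\nu'_C)_C)$ has the same law as $(\xi_B,Z_B,(\nu_C)_C)$ for every $B$. For each item,

$$x_i^\top(\xi_{B(i)}+Z_{B(i)})=x_i^\top\sum_BZ_B+\sum_{C\ne o:\ i\in I_C}x_i^\top\nu_C .$$

The same identity holds with primes, and the two left-hand sides have the same law.

For a child $C$ of $B$, we have $\mathbb E[\nu_C\mid\xi_B]=0$. The noises along the path of an item are therefore martingale differences in the new process as well. In each process, (EC.5) bounds the $p$-weighted mean square of the last sum by $\delta^2$. Hence

$$\big|V\big(f,\textstyle\sum_BZ_B\big)-V\big(f,\sum_BZ'_B\big)\big|\le2\delta.\tag{EC.9}$$

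**Step 5: Removing the conditional means.**

Put $W_o=Z'_o$, and put $W_B=Z'_B-a_B(\xi'_B)-b_B(\xi'_B)$ for $B\ne o$. The vector $W_o$ has the law of a projection of $Z$, so it is admissible. Every other $W_B$ has conditional mean zero given all earlier draws, and $\mathbb E[W_BW_B^\top]\preceq\mathbb E[Z_BZ_B^\top]\preceq\mathrm{Id}$. So $(W_B)$ is a martingale system.

By Proposition 3(c) and (EC.7),

$$\sum_ip_i\,\mathbb E\Big(x_i^\top\sum_{B\ne o}a_B(\xi'_B)\Big)^2\le\kappa\sum_{B\ne o}\theta_B\le\delta^2.$$

Each item lies in $T$ clusters. By (EC.6), the terms $b_B$ therefore change $V$ by at most $\delta$. Together with (EC.2) and (EC.9), the total error is at most $(\sqrt3+4)\delta\le6\delta$. ∎

### EC.1.5. Proof of Theorem 3

Given shocks $z_B\in\mathcal Z_B$, generate states by $\xi_o=0$ and $\xi_C=\tau_C(\xi_B,z_B)$. Applying (3) along the path of item $i$ gives

$$\Big|x_i^\top(\xi_{B(i)}+z_{B(i)})-x_i^\top\sum_Bz_B\Big|\le T\gamma.\tag{EC.10}$$

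**Step 1: To show $\widehat\Phi(f)\le\Phi(f)+\delta$.**

Let $w$ be feasible. Visit the clusters with parents before children. Given the state $\xi_B$, draw $Z_B$ with probabilities proportional to $w_B(\xi_B,\cdot)$, using fresh randomness. The second constraint of (L) ensures that $(\xi_B,Z_B)$ has law $w_B$.

Each non-root shock has conditional mean zero given all earlier draws. So $Z=\sum_BZ_B$ has mean $\mathbb EZ_o$, and its second-moment matrix is block diagonal along the spaces $E_B$. The matrix inequalities of (L) make $Z$ admissible. By (EC.10), the objective value of $w$ is at most $V(f,Z)+\delta$.

**Step 2: To show $\Phi(f)\le\widehat\Phi(f)+7\delta$.**

Given an admissible $Z$, take $(W_B)$ from Theorem 2. Put $Y_B=W_B-\mathbb EW_B$ and $\mathcal F_B=\sigma(W_A:A\prec B)$. Define

$$W_B'=\mathbb EW_B+Y_B\mathbb 1_{\{|Y_B|\le R\}}-\mathbb E\big[Y_B\mathbb 1_{\{|Y_B|\le R\}}\mid\mathcal F_B\big].$$

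This preserves the conditional mean and does not increase the second-moment matrix. Also, $|W'_B|\le2R+1$ and $\mathbb E|W_B-W_B'|\le2D/R=2\gamma$.

Round the coordinates of $(1-\gamma)W'_B$, independently and without bias, to adjacent multiples of $\gamma$. The result $W''_B$ lies in $\mathcal Z_B$ and satisfies

$$\mathbb E[W_B''W_B''^\top]\preceq(1-\gamma)^2\,\mathbb E[W_BW_B^\top]+\gamma^2\,\mathrm{Id}.$$

Since $(1-\gamma)^2+\gamma^2\le1$, all second-moment bounds persist. Condition (1) persists at the root, as one sees by multiplying its matrix on both sides by $\mathrm{diag}((1-\gamma)\mathrm{Id},1)$.

Generate states from $(W''_B)$. The state of $B$ depends only on $\mathcal F_B$ and on the rounding at its ancestors. So each non-root $W_B''$ has mean zero given its state. The joint laws of states and shocks are therefore feasible for (L).

Finally, $\mathbb E|x_i^\top(W_B-W_B'')|\le4\gamma$ for each of the $T$ clusters containing $i$. By (EC.10), the objective value is at least

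$$V\big(f,\textstyle\sum_BW_B\big)-5T\gamma\ge V(f,Z)-7\delta.$$

**Step 3: Size.**

There are at most $nT$ clusters. Each has $(TD/\delta)^{O(D)}$ shocks. States have norm at most $T(\sqrt D(2R+2)+\gamma)$, so each cluster has $(TD/\delta)^{O(m)}$ states. The bound follows from $T=2^h$, $\kappa=(mh/\delta)^{O(m)}$, and $D=(mh/\delta)^{O(m/\delta^2)}$. ∎

### EC.1.6. Proof of Theorem 1

**Accuracy.** By Theorem 3 and Lemma 1, Algorithm 1 satisfies

$$\Phi(f^{\hat s})\le\hat v+8\delta\le\min_s\Phi(f^s)+11\delta .$$

Moreover, $13\delta\le\varepsilon\beta_0/3\le\varepsilon\min_s\Phi(f^s)$. Proposition 1 gives the guarantee, and the spare $2\delta$ allows the outputs to be rounded to rationals.

**Finding the tree.** We use the following result of Oum and Seymour (2006). Consider an integer-valued symmetric submodular function that vanishes on $\emptyset$ and is at most one on singletons. If it admits a tree of width at most $k$, then a tree of width at most $3k+1$ can be found with $2^{O(k)}n^{O(1)}$ operations and function evaluations. The function $\mathrm{rk}$ has these properties.

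**Constructing (L).** Represent vectors in the basis $x_1,\dots,x_n$, whose Gram matrix is rational. Each subspace in Section EC.1.3 is obtained from $\Sigma$ and $p$ by a bounded number of rational linear-algebra operations. The traces and the numbers $\lambda(I)^2$ are rational. Square roots arise when orthogonal bases are normalized. They enter only (3), which has slack, and the objective coefficients, which can be computed to any precision.

Since $h=O(\log\log(n/\delta))$, the size bound of Theorem 3 is at most $\Gamma_1(k,\delta)\,n^2$ for a suitable function $\Gamma_1$.

**Optimization.** The feasible set of (L) is a rational polytope intersected with linear matrix inequalities. When $\eta=1$, write (1) as $\mathbb EZ=0$ and $\mathbb E[ZZ^\top]\preceq\mathrm{Id}$. The solution with all shocks equal to zero then satisfies every matrix inequality strictly. Moving it slightly toward a relative interior point of the polytope gives an inscribed ball, within the affine hull, of polynomial encoding length.

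The ellipsoid method therefore evaluates $\widehat\Phi(f^s)$ in time polynomial in the size of (L) and the number of digits required. This function is convex and Lipschitz in $s$, so the same method minimizes it over the box (Grötschel et al. 1988, Chapter 4). ∎

### EC.1.7. Proof of Theorem 4

Consider formulas in which each clause is a disjunction of literals on three distinct variables. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least one tenth of the clauses (Håstad 2001).

**Step 1: Tests with known pairwise distributions.**

Work over $\mathbb F_2$, and write each variable as the sum of three *share* bits. The indicator that a literal is false is then a sum of three terms, each a share or its complement. The indicator that a clause is false is a sum of 27 monomials. Each monomial involves one share of each of the three variables.

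For each clause, form the complete graph on its 27 monomials and put a new bit on every edge. For each monomial, introduce a *test* requiring that it equal the sum of its 26 incident edge bits. A test involves 29 bits and has $Q=2^{28}$ solutions.

On a connected graph, prescribed sums of incident edge bits are attainable exactly when they add up to zero. In that case, the number of solutions does not depend on the prescribed sums. Hence the 27 tests of a clause can all be met exactly when the clause is true.

Suppose the formula is satisfiable. Fix a satisfying assignment and share it uniformly at random. Then choose the edge bits of each clause uniformly, subject to its tests. We claim that the bits of any two tests are uniform on the common solutions of those two tests.

Two tests involve at most two shares of each variable, so these shares are independent and uniform. Now condition on all shares. Deleting one or two vertices leaves each complete graph connected. Every choice of incident edge bits that meets the two tests therefore has the same positive number of extensions. The number of such choices does not depend on the shares, because each of two distinct tests has an edge bit absent from the other. This proves the claim.

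**Step 2: A second-moment matrix.**

Continue with the satisfiable case, and let $\chi$ be an independent fair sign. For each test $t$ and each of its solutions $\alpha$, put

$$X_{t,0}=\chi,\qquad X_{t,\alpha}=\chi\,\big(2\cdot\mathbb 1\{\text{the bits of }t\text{ equal }\alpha\}-1\big).$$

Append the negative of each coordinate. This gives a symmetric random vector $X\in\{\pm1\}^N$. By Step 1, $\Omega=\mathbb E[XX^\top]$ can be computed in polynomial time without knowing the assignment.

Put $Y_{t,\alpha}=(X_{t,\alpha}+X_{t,0})/2$. Besides the relations defining the negative copies, $X$ satisfies

$$\sum_\alpha Y_{t,\alpha}=X_{t,0},\qquad \sum_{\alpha:\,\alpha(b)=1}Y_{t,\alpha}=\sum_{\alpha':\,\alpha'(b)=1}Y_{t',\alpha'}\tag{EC.11}$$

for every test $t$ and every bit $b$ common to tests $t$ and $t'$.

For an arbitrary formula, compute $\Omega$ by the same rule. It has unit diagonal. If it is not positive semidefinite, or if one of these linear relations fails on its range, then the formula is unsatisfiable and we are done. Assume that neither occurs.

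**Step 3: Soundness.**

Suppose every assignment violates a tenth of the clauses, and let $X$ be any vector in the range of $\Omega$. Call a test *good* if all its $Q+1$ coordinates are within $1/(8Q)$ of $\pm1$.

After multiplication by two, each relation in (EC.11) has integer coefficients of absolute sum at most $4Q$. The relations among good tests thus remain valid when the coordinates are rounded to signs. So each good test selects exactly one solution, and the selected solutions agree on common bits.

These solutions extend to an assignment that satisfies every clause whose 27 tests are all good. At least a fraction $1/270$ of the tests are therefore not good, and

$$\frac1N\sum_i(|X_i|-1)^2\ge c_0:=\frac1{270(Q+1)(8Q)^2}.$$

Let $a_1,\dots,a_N$ be the rows of $\Omega^{1/2}$. For any admissible $Z$, apply this inequality to $X_i=a_i^\top Z$. Since $\mathbb EX_i^2\le1$, we get $\frac1N\sum_i\mathbb E|X_i|\le1-c_0/2$. The negative copies give $\sum_iX_i=0$. With all $\beta_i=1/2$, we have $f_i^s(t)=(|s_i-t|-t)/2$, and so

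$$\frac1N\sum_i\mathbb Ef_i^0(a_i^\top Z)\le\frac12-\frac{c_0}4.\tag{EC.12}$$

If instead the formula is satisfiable, take $Z=(\Omega^{1/2})^\dagger X$ with $X$ from Step 2, where $\dagger$ denotes the pseudoinverse. This $Z$ has mean zero, is admissible, and satisfies $a_i^\top Z=X_i$. For every $s$,

$$\frac1N\sum_i\mathbb Ef_i^s(a_i^\top Z)\ge\frac12.\tag{EC.13}$$

**Step 4: A planar inverse covariance.**

Let $\nu>0$ be a small rational. Compute a rational matrix $A$ whose $i$th row is within $\nu$ of $a_i$.

Take an $N\times N$ array of square cells. Cell $(j,i)$ has a center variable $e_{j,i}$. At the midpoints of its west, east, north, and south sides, it has variables $u_{j,i-1}$, $u_{j,i}$, $v_{j-1,i}$, and $v_{j,i}$. Let $\omega_1,\dots,\omega_N$, and each occurrence of $\omega$ below, be distinct uncorrelated variables with mean zero and variance one. Set $u_{j,0}=\omega_j$, $v_{0,i}=\nu\omega$, and

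$$
\begin{aligned}
e_{j,i}&=u_{j,i-1}+v_{j-1,i}+\nu\omega,\\
u_{j,i}&=e_{j,i}-v_{j-1,i}+\nu\omega,\\
v_{j,i}&=e_{j,i}+(A_{ij}-1)u_{j,i-1}+\nu\omega .
\end{aligned}
$$

The items are all the variables $e$, $u$, and $v$, and $\Sigma$ is their covariance. The system is triangular, so $\Sigma$ is positive definite, rational, and computable in polynomial time.

An off-diagonal entry of $\Sigma^{-1}$ can be nonzero only if its two variables occur in a common equation. In each cell, these pairs are the four spokes from the center and the segments west–north, north–east, and west–south. They do not cross, so $G(\Sigma^{-1})$ is planar.

Apart from two terms $\nu\omega$ in each equation, we have $u_{j,i}=u_{j,i-1}$ and $v_{j,i}=v_{j-1,i}+A_{ij}u_{j,i-1}$. The coefficient vector of $v_{N,i}$ in the noise variables is therefore within $O(N^2\nu)$ of $a_i$, padded with zeros. For small $N^2\nu$, every item has standard deviation at most three.

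Give each item $v_{N,i}$ the price $1/N$, and give the other items positive prices summing to $\nu$. Let each cost be half the price, and let $\mu=0$. Apply Proposition 1 to the coefficient vectors.

At $s=0$, the other items contribute at most $3\nu$. Under any mean-zero $Z$, they contribute a nonnegative amount for every $s$. By (EC.12) and (EC.13),

$$\sqrt\eta K^*\le\tfrac12-\tfrac{c_0}4+O(N^2\nu)\qquad\text{or}\qquad\sqrt\eta K^*\ge\tfrac12-O(N^2\nu),$$

in the unsatisfiable and satisfiable cases, respectively. Taking $\nu$ to be a sufficiently small constant times $N^{-2}$ leaves a constant multiplicative gap. ∎

### EC.1.8. Proof of Theorem 5

(a) Sufficiency follows from Proposition 2 and Theorem 1. Graphs that exclude a fixed planar minor have bounded treewidth (Robertson and Seymour 1986). A minor-closed class of unbounded treewidth therefore contains every planar graph, and Theorem 4 applies.

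(b) Theorem 4 rules out the class of all graphs. Any other minor-closed class excludes some graph $H$ as a minor. Demaine et al. (2005) prove that, for each $\ell\ge1$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $\ell+1$ sets, any $\ell$ of which induce a graph of treewidth $O_H(\ell)$.

Normalize as in (2), apply this result to $G(\Sigma)$, and discard the set of least total price. By Proposition 2, the remaining covariance has rank-width $O_H(\ell)$. Let $\Phi_0$ be the version of $\Phi$ whose sum runs over the remaining items. By Proposition 1, it describes the reduced instance.

Since $|f_i^s(t)|\le|s_i|+|t|$, every $s\in[-1/\beta_0,1/\beta_0]^n$ satisfies

$$|\Phi(f^s)-\Phi_0(f^s)|\le\alpha:=\frac{1+1/\beta_0}{\ell+1}.$$

Both functions attain their minima in this box. Run Algorithm 1 on the reduced instance with accuracy $\varepsilon/2$, order the mean for each discarded item, and add $\alpha/\sqrt\eta$ to the reported bound. The result satisfies

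$$\sqrt\eta K(\hat y)\le\sqrt\eta\,\bar K\le(1+\varepsilon/2)(\sqrt\eta K^*+\alpha)+\alpha .$$

Since $\sqrt\eta K^*\ge\beta_0/3$, a choice of $\ell=O(1/(\beta_0^2\varepsilon))$ makes the right-hand side at most $(1+\varepsilon)\sqrt\eta K^*$. ∎
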